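# Worst-case utilization in conservative parallel discrete event simulations with renewal clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how low the utilization of a conservative parallel discrete event simulation can be driven by the choice of the distribution of virtual time increments. Each processing element carries one site, and the increments are independent, with an arbitrary common density of finite mean. For a closed chain of $L$ processing elements we prove that the long-time speed-up is at least $cL$, where $c$ is an absolute constant. The best constant lies between $10^{-10}$ and $1/5$, and for every $L\ge4$ some distribution gives a speed-up below the mean-field value $(L+1)/4$. Among connected vertex-transitive networks of fixed degree, only the closed chain has such a guarantee: for every degree of three or more, the worst-case utilization tends to zero as the network grows. On periodic lattices of fixed dimension $d\ge2$ it lies between constant multiples of $1/\ln L$ and $\ln\ln L/\ln L$.

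## I. INTRODUCTION

Many extended systems change their state one site at a time, at instants given by clocks that run independently at the different sites. In a parallel discrete event simulation (PDES) of such a system, the sites are distributed over processing elements (PEs), and every PE keeps its own virtual time. A conservative algorithm protects causality by making a PE wait until none of its neighbors lags behind it [1,2]. The cost of waiting is measured by the utilization $u$, the mean fraction of PEs that work in a parallel step. For $L$ ideal PEs the speed-up is $s=Lu$. Lubachevsky [3] formulated the algorithm for general clocks, but its performance has been studied mainly for Poisson clocks, whose increments are exponential.

For a closed chain with Poisson clocks, Korniss *et al.* [4] identified $u$ with the density of minima of a growing surface and found $u\approx0.2464$ for large $L$. In this case $1/u$ is also the growth rate of a ballistic deposition model, for which rigorous results are available. Atar, Athreya, and Kang [5] proved bounds equivalent to $3.21<1/u<5.35$ for $L\ge5$. Braun [6] bounded the growth rate on any finite graph in terms of the maximal degree, so with Poisson clocks every network of bounded degree is scalable.

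Kolakowska, Novotny, and Rikvold [7] counted the surface configurations of the closed chain in a mean-field approximation and obtained $s=(L+1)/4$. They pointed out that the distribution of the increments does not enter their derivation. Simulations by Shchur and Novotny [8] indeed show only a weak dependence, with $u\approx0.267$ for uniform and $u\approx0.258$ for Gaussian increments. This suggests a question that, to our knowledge, has not been asked. Is there a true guarantee of linear speed-up that holds uniformly over the distribution of the increments?

We answer this question for the long-time utilization, with one site per PE and increments that have a density and a finite mean. For the closed chain there is such a guarantee, although its constant must be smaller than $1/5$. For vertex-transitive networks of any higher fixed degree there is none. The closed chain is thus exceptional in a way that Poisson clocks do not reveal.

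Section II defines the model and expresses the utilization through the longest causal path. The guarantee for the closed chain is derived in Sec. III, with one counting argument deferred to Appendix A. In Sec. IV we construct two families of unfavorable distributions and apply them to the closed chain, to periodic lattices, and to general vertex-transitive networks. Section V discusses the scope of the results.

## II. MODEL OF CONSERVATIVE UPDATES WITH GENERAL INCREMENTS

The PEs are the $L\ge2$ sites of a finite connected graph $G$. The closed chain, or ring, is denoted by $C_L$, where $L\ge3$. The virtual times start from $\tau_k(0)=0$ and obey

$$\tau_k(t+1)=\begin{cases}\tau_k(t)+\eta_k(t)&\text{if }\tau_k(t)\le\tau_j(t)\text{ for all neighbors }j\text{ of }k,\\ \tau_k(t)&\text{otherwise.}\end{cases}\tag{1}$$

The increments $\eta$ are independent, with a common distribution $F$ on $(0,\infty)$. We call $F$ *admissible* if it has a density and a finite mean $\mu$. The utilization $u(G,F)$ is the long-time average of the fraction of PEs that update. Our subject is the *worst-case utilization*

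$$u_*(G)=\inf\{u(G,F):F\text{ admissible}\}.\tag{2}$$

The positive values taken by $\tau_k$ form a renewal sequence, whose points we call the *events* of site $k$. The sequences of different sites are independent, and almost surely no two events coincide. A *path* is a finite sequence of events, in increasing order of virtual time, in which successive events belong to the same site or to neighboring sites. Its length is the number of its events.

By Eq. (1), an event is executed in the first step after all earlier events of its own site and of its neighbors have been executed. By induction this is step $1+h$, where $h$ is the length of the longest path ending at the event. Such path representations are standard for ballistic deposition [9].

We use one classical theorem on renewal sequences (Ref. [10], Chap. VII). For admissible $F$, a sequence with any initial delay can be coupled to the stationary sequence so that the two coincide after an almost surely finite time. It follows that independent stationary sequences are jointly mixing, and hence ergodic under every nonzero time shift. The coupling changes the lengths of longest paths by a bounded amount, so from now on the events of all sites are taken to be stationary. The waiting time from a fixed instant to the next event of a given site is then at most $T$ with probability $m(T)/\mu$, where

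$$m(T)=\mathbb E\min(\eta,T).$$

The function $m$ is continuous and concave, and it rises from $0$ to $\mu$.

Let $H(x)$ be the length of the longest path in $(0,x]$. For a site $o$, let $H_o(x)$ be the same maximum over paths that begin and end at $o$. For an edge $e$, let $H_e(x)$ be the maximum over paths whose first and last events belong to endpoints of $e$. The empty path is always allowed.

**Lemma 1.** *For admissible $F$ there is a constant $\gamma=\gamma(G,F)\ge1$ such that $H(x)/x$ and $H_o(x)/x$ tend to $\gamma/\mu$, almost surely and in mean. Almost surely $u(G,F)=1/\gamma$. For $o\in e$ and all $x>0$,*

$$\mathbb EH_o(x)\le\mathbb EH_e(x)\le\gamma x/\mu\le\mathbb EH(x).\tag{3}$$

*If $G'$ is a connected subgraph of $G$, then $\gamma(G',F)\le\gamma(G,F)$.*

*Proof.* The longest path length is subadditive over adjacent time intervals. Kingman's subadditive ergodic theorem [11] gives the limit for $H$ and the last inequality in Eq. (3).

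Since $\mu<\infty$, the longest event-free interval of any site in $(0,x]$ has length $g=o(x)$ almost surely. A longest path in $(Lg,x-Lg]$ can be extended to $o$ at both ends, one site at a time. The two omitted intervals contain $o(x)$ events. This gives the limit for $H_o$, which holds in mean because $H_o\le H$.

The $n$th event of a site has virtual time $(1+o(1))n\mu$, so it is executed at step $(1+o(1))\gamma n$. Hence $u=1/\gamma$. Paths counted by $H_e$ in successive intervals can be concatenated, so $n\mathbb EH_e(x)\le\mathbb EH(nx)$. This gives the middle inequality in Eq. (3). The remaining assertions follow from the definitions. ∎

For a graph with a single site we have $\gamma=1$.

We also need some elementary estimates for a renewal sequence $S_0=0$, $S_i=\eta_1+\dots+\eta_i$. Let $Z(T)=\#\{i\ge0:S_i\le T\}$ and $U(T)=\mathbb EZ(T)$. The sum of $\min(\eta_i,T)$ over $1\le i\le Z(T)$ lies between $T$ and $2T$. Wald's identity therefore gives Erickson's inequality [12],

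$$T/m(T)\le U(T)\le2T/m(T).\tag{4}$$

Since $\mathbb P(S_{i+j}\le T)\le\mathbb P(S_i\le T)\,\mathbb P(S_j\le T)$, we have

$$\mathbb EZ(T)^2\le2U(T)^2.\tag{5}$$

Put $A=\lceil2U(T)\rceil$. The same inequality, together with Markov's, gives $\mathbb P(Z(T)>iA)\le2^{-i}$. Consequently,

$$\mathbb E\,(3/2)^{Z(T)/A}\le3,\qquad A\le3U(T)\le6T/m(T).\tag{6}$$

## III. WORST-CASE UTILIZATION OF THE CLOSED CHAIN

**Theorem 1.** *For every $L\ge3$ and every admissible $F$, $u(C_L,F)\ge10^{-10}$.*

We cut virtual time into windows of length $T$. If $m(T)$ is comparable to $\mu$, then by Eq. (6) a site has of order $T/\mu$ events in a window. The main task is to show that a path visits, on average, a bounded number of sites per window. A path that visits many sites per window must either circle the ring or cross the same stretch quickly in alternating directions. We begin by showing that reversals of direction carry a cost for every $F$.

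### A. Reversal of the order of events

The first lemma is a form of the inspection paradox that holds at every finite time.

**Lemma 2.** *Let $z,T>0$, and let $q$ be the probability that the interval $[S_\nu,S_{\nu+1})$ containing $z$ is longer than $T$. Then*

$$q\ge\frac18\left(1-\frac{m(T)}{m(z)}\right).$$

*Proof.* We may assume $q\le1/8$ and $m(T)\le m(z)$. Conditioning on the length $b$ of the covering increment gives

$$q=\int_{b>T}\mathbb E\,\#\{i\ge0:z-b<S_i\le z\}\,F(db).\tag{7}$$

Fix $b>T$ and put $y=\min(b-T,z)$. The event $E=\{\eta_{\nu+1}\le T\}$ has probability $1-q$, and on it $S_\nu>z-T$. On $E$, the count in Eq. (7) is therefore at least $\#\{i\le\nu:S_\nu-S_i\le y\}$.

Now reverse the order of $\eta_1,\dots,\eta_\nu$. This preserves the probability measure, the index $\nu$, and the event $E$. It turns the last count into $Z(y)$, because $y\le z$. By the Cauchy–Schwarz inequality and Eqs. (4) and (5), the integrand in Eq. (7) is at least

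$$\mathbb E[Z(y);E]\ge U(y)\left(1-\sqrt{2q}\right)\ge\frac{y}{2m(z)}.$$

Finally, $\int_{b>T}y\,F(db)=m(z+T)-m(T)\ge m(z)-m(T)$. ∎

**Lemma 3.** *Let $\theta,T,\varepsilon>0$ satisfy $m(2T)\le(1-\varepsilon)m(\theta)$. Let $X$ and $X'$ be independent renewal sequences started at $a$ and $a'$, where $a\le a'\le a+T$. Let $y\ge a'+\theta$. The probability that $(y,y+T]$ contains a point of $X'$ and a later point of $X$ is at most $1-\varepsilon^2/256$.*

*Proof.* The interval $J=(y-a',y+T-a]$ has length at most $2T$, and its left end is at least $\theta$. Let $\alpha$ and $\beta$ be the first and last points of $X-a$ in $J$, with $\alpha=+\infty$ and $\beta=-\infty$ if there are none. Define $\alpha'$ likewise from $X'-a'$, which is an independent copy of $X-a$. Because $a\le a'$, the event in the lemma implies $\alpha'<\beta$.

The function $\mathbb P(\alpha\ge z)-\mathbb P(\beta\le z)$ is continuous on the closure of $J$. It is nonnegative at the left end and nonpositive at the right end, so it vanishes at some $z\ge\theta$. If $\alpha<z<\beta$, the increment covering $z$ is at most $2T$. Lemma 2 thus gives

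$$\mathbb P(\alpha\ge z)+\mathbb P(\beta\le z)\ge\varepsilon/8.$$

Both terms are at least $\varepsilon/16$, and so $\mathbb P(\alpha'\ge z\ge\beta)\ge\varepsilon^2/256$. ∎

### B. Range of a path

The ratio $\theta/T$ in Lemma 3 cannot be bounded uniformly in $F$, since $m$ may grow slowly over arbitrarily many decades. We therefore use a hierarchy of scales. For $j\ge1$ define $\theta_j$ by

$$m(\theta_j)=(1-2^{-j})\mu,$$

and let $T_j$ be the integer power of two in $(\theta_j/4,\theta_j/2]$. Then $T_{j+1}/T_j$ is an integer. With $\varepsilon_j=2^{-j-1}$ we have

$$m(2T_j)\le(1-\varepsilon_j)m(\theta_{j+1}),\qquad 4T_{j+1}>\theta_{j+1}.\tag{8}$$

The *windows of level $j$* are the intervals $((i-1)T_j,iT_j]$.

The position of a path at time $x$ is the site of its last event up to $x$. Before the path begins, its position is its first site. The positions taken during the closure of the $i$th window form an arc $I_i$ of the ring, and successive arcs intersect. We call $(I_1,\dots,I_n)$ the *trace* of the path, and $\sum_i|I_i|$ the *size* of the trace.

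For an integer $R$, the number of possible traces of size at most $Rn$ is at most

$$L\,(eR^3)^n.\tag{9}$$

Indeed, the lengths of the arcs can be chosen in at most $\binom{Rn}{n}\le(eR)^n$ ways. The arcs can then be placed in at most $L\prod_{i\ge2}|I_{i-1}||I_i|\le LR^{2n}$ ways, by the inequality of arithmetic and geometric means.

We call $R$ a *range bound at level $j$* if, almost surely for all large $n$, every path has a trace of size at most $Rn$ over the first $n$ windows of that level.

**Lemma 4.** *If an integer $R\ge3$ is a range bound at level $j+1$, then $3\times10^5\cdot4^j\ln R$ is a range bound at level $j$.*

The proof is given in Appendix A. To apply the lemma, put $R_j=10^7\cdot5^j$. Then

$$3\times10^5\cdot4^j\ln R_{j+1}\le3\times10^5\cdot4^j(18+2j)\le R_j.$$

When $j$ is so large that $R_j\ge L$, the number $R_j$ is trivially a range bound at level $j$. Downward induction shows that $R_1=5\times10^7$ is a range bound at level 1, for every $L$ and $F$.

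### C. Number of events on a path

We now complete the proof of Theorem 1. Let $T=T_1$ and $R=R_1$. By concavity $m(T)\ge m(\theta_1)/4=\mu/8$, so Eq. (6) gives $A\le48T/\mu$.

Given the events of a site before a window, the number of its events in that window is stochastically at most $Z(T)$. Fix a trace of size at most $Rn$. It specifies at most $Rn$ pairs consisting of a site and a window. By Eq. (6) and successive conditioning, the probability that these pairs hold more than $4ARn$ events is at most

$$3^{Rn}(2/3)^{4Rn}=(16/27)^{Rn}.$$

As in the theory of greedy lattice animals [13], we sum over all traces. By Eq. (9) the result is summable in $n$. The Borel–Cantelli lemma gives $H(nT)\le4ARn$ for all large $n$, almost surely. Hence

$$\gamma(C_L,F)\le4AR\mu/T\le192R<10^{10}.\qquad∎$$

## IV. PERFORMANCE WITH UNFAVORABLE INCREMENTS

### A. Intermittent clocks

Our first construction interrupts the clocks by rare, long pauses. Its effect is described by site percolation. Retain each site of $G$ independently with probability $\rho$. For an edge $e$, let $G_e$ be the cluster of retained sites that contains the retained endpoints of $e$. If neither endpoint is retained, $G_e$ is empty and we put $\gamma(G_e,F)=0$.

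**Lemma 5.** *For admissible $F$ and $0<\rho<1$ there are admissible distributions $F^\lambda$, $\lambda>0$, such that for every $G$ and $e$,*

$$\liminf_{\lambda\to0}\gamma(G,F^\lambda)\ge\frac1\rho\,\mathbb E\,\gamma(G_e,F).\tag{10}$$

*Proof.* As in dynamical percolation [14], give each site an independent stationary Markov switch. The switch turns off at rate $\lambda(1-\rho)$ and on at rate $\lambda\rho$. Run the stationary renewal sequence of the site on a time scale that advances only while the switch is on.

Every event finds the switch on, and the switch is memoryless. The result is therefore again a stationary renewal sequence. Its increment is $\eta$ plus the inserted pauses, and its distribution $F^\lambda$ has a density and mean $\mu/\rho$.

Fix $x$. As $\lambda\to0$, the probability that any switch changes during $(0,x]$ tends to zero. In the limit, the retained sites carry independent stationary sequences with increments $F$, and the other sites have no events. By Eq. (3), the left side of Eq. (10) is at least $(\mu/\rho)\,\mathbb EH_o(x)/x$. Here $H_o$ is computed in $G_e$ with increments $F$, and $o$ is a retained endpoint of $e$; we take $H_o=0$ if there is none. Now let $x\to\infty$ and apply Lemma 1 to each possible $G_e$. ∎

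On the ring, repeated use of this construction leads to a recursion. Define $V_0=0$, $V_1=1$, and

$$V_{K+1}=V_K+\frac{V_K-V_{\lfloor K/2\rfloor}}{K}.\tag{11}$$

**Theorem 2.** *For $L\ge3$, the worst-case speed-up of the closed chain satisfies*

$$L\,u_*(C_L)\le\frac{L-1}{V_{L-1}}.\tag{12}$$

*The right side is less than $(L+1)/4$ for every $L\ge4$, and less than $L/5$ for all large $L$.*

*Proof.* For $1\le K<L$, let $g_K(F)$ be the value of $\gamma$ for an open chain of $K$ sites. Let $g_L(F)=\gamma(C_L,F)$. Call a vector $g$ *attainable* if, for every $\epsilon>0$, some admissible $F$ satisfies $g_K(F)\ge g_K-\epsilon$ for all $K$. The attainable vectors form a closed set, which contains $(1,\dots,1)$.

Apply Lemma 5 to all these graphs at once, taking $e$ to be a central edge in each open chain with $K\ge2$. The entry $g_1$ is left unchanged. We obtain a nonnegative matrix $M_\rho$ that maps attainable vectors to attainable vectors.

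If exactly one site of an open chain is removed, $G_e$ is a longest remaining piece. If exactly one site of the ring is removed, $G_e$ is an open chain of $L-1$ sites. Hence $M_\rho=1+(1-\rho)D+O((1-\rho)^2)$ as $\rho\to1$, where, with $g_0=0$,

$$(Dg)_K=-(K-1)g_K+\sum_{i=1}^Kg_{\max(i-1,K-i)}\quad(K<L),$$

$$(Dg)_L=-(L-1)g_L+Lg_{L-1}.$$

Thus $e^{tD}=\lim_{n}M_{1-t/n}^{\,n}$ preserves attainability. The matrix $D$ is triangular, with diagonal entries $0,-1,\dots,-(L-1)$. As $t\to\infty$, the vector $e^{tD}(1,\dots,1)$ therefore converges to the solution of $Dg=0$ with $g_1=1$. This solution is attainable.

Subtracting the equation $(Dg)_K=0$ from $(Dg)_{K+1}=0$, for $K+1<L$, gives Eq. (11). So $g_K=V_K$ for $K<L$, and $g_L=LV_{L-1}/(L-1)$. This proves Eq. (12). The two numerical comparisons are made in Appendix B. ∎

### B. Nearly periodic clocks

Our second construction makes the clocks very regular. With periodic clocks and distinct phases, Eq. (1) becomes the scheduling by edge reversal of Barbosa and Gafni [15]. They showed that the concurrency of that scheme is limited by its most unevenly oriented cycle. The next lemma transfers their mechanism to admissible increments.

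**Lemma 6.** *Suppose $G$ contains $K$ vertex-disjoint cycles of length $\ell$. Let $F_\sigma$ be uniform on $[1-\sigma,1+\sigma]$. Then*

$$\liminf_{\sigma\to0}\gamma(G,F_\sigma)\ge\ell\left(1-e^{-K/\ell!}\right).$$

*Proof.* Fix an integer $n>2L$. As $\sigma\to0$, the order of the events in $(0,n]$ converges in distribution to the order for clocks of period one with independent uniform phases.

The phases increase along a given cycle, from a given first site and in a given direction, with probability $1/\ell!$. This happens on at least one of the $K$ cycles with probability at least $1-e^{-K/\ell!}$. In that case a path can reach the cycle from $o$ in $L$ periods, run around it once in each of the next $n-2L$ periods, and return to $o$. Thus $H_o(n)\ge\ell(n-2L)$. Apply Eq. (3) and let $n\to\infty$. ∎

**Theorem 3.** *Every connected graph with $L\ge2$ sites and degrees at most $\Delta$ satisfies*

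$$u_*(G)\ge\frac1{90\,\Delta^2\ln(L+1)}.\tag{13}$$

*For the periodic lattice $(\mathbb Z/n\mathbb Z)^d$, with $d\ge2$ fixed and $L=n^d\to\infty$,*

$$u_*(G)\le(1+o(1))\frac{\ln\ln L}{\ln L}.\tag{14}$$

*Proof.* Choose $T$ with $m(T)=\mu/(6\Delta^2)$. A site then has an event in $(0,T]$ with probability $1/(6\Delta^2)$, and given that it does, its number of events there is stochastically at most $Z(T)$.

The sites of a path form a connected set. There are at most $L\Delta^{2i}$ connected sets of $i$ sites, since each is covered by a walk around a spanning tree. Equation (6) gives

$$\mathbb E\,(3/2)^{H(T)/A}\le1+L\sum_{i\ge1}\Delta^{2i}\left(\frac3{6\Delta^2}\right)^i=1+L,$$

and $\mu A/T\le36\Delta^2$. Jensen's inequality and Eq. (3) yield $\gamma\le36\Delta^2\ln(L+1)/\ln(3/2)$, which implies Eq. (13).

For Eq. (14), let $\ell$ be the largest even integer with $2\ell^2\,\ell!\le L$. Then $\ell\sim\ln L/\ln\ln L$. For large $n$ the lattice contains at least $L/(2\ell)$ disjoint rectangles of $2\times(\ell/2)$ sites, and each carries a cycle of length $\ell$. Lemma 6 gives $1/u_*\ge\ell(1-e^{-\ell})$. ∎

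### C. Vertex-transitive networks

A graph is vertex-transitive if any site can be mapped to any other by a symmetry of the graph. The finite connected examples of degree two are the closed chains. For all higher degrees, one of our two constructions removes the guarantee.

**Theorem 4.** *Fix $\Delta\ge3$. If $G_n$ are finite connected vertex-transitive graphs of degree $\Delta$ whose sizes tend to infinity, then $u_*(G_n)\to0$.*

*Proof.* Suppose instead that $u_*(G_n)\ge c>0$ along a subsequence. Along a further subsequence the balls of each fixed radius stabilize. They define an infinite connected graph $G_\infty$ of degree $\Delta$. All its rooted balls of a given radius are isomorphic, so a diagonal argument shows that it is vertex-transitive.

Let $\Gamma$ be the supremum of $\gamma(G',F)$ over finite connected subgraphs $G'$ of $G_\infty$ and admissible $F$. Each such $G'$ is a subgraph of some $G_n$ in the subsequence, so $1\le\Gamma\le1/c$.

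A cycle of length $\ell$ in $G_\infty$ has arbitrarily many disjoint copies, so Lemma 6 gives $\ell\le\Gamma$. Hence the cycles of $G_\infty$ have bounded length. Consider its biconnected components, counting bridges as components. Two sites of a component are adjacent or lie on a common cycle, so every component has at most some fixed number $\kappa$ of sites. The infinite graph therefore has a cut vertex. By transitivity, every site lies in at least two components.

We next find binary trees in $G_\infty$. A *branch* is a pair $(v,Y)$, where $Y$ is a component and $v\in Y$. Its children are the branches $(w,Y')$ with $w\in Y\setminus\{v\}$ and $Y'\ne Y$. Every branch has a child. If it has only one, then $Y$ is a single edge $\{v,w\}$, and $w$ lies in only one other component $Y'$. Since $\Delta\ge3$, this $Y'$ has at least three sites, so the child has at least two children. Thus every branch has at least two grandchildren.

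Choosing two grandchildren repeatedly gives a binary tree of branches. To its node $(v,Y)$ attach the sites of $Y\setminus\{v\}$, together with those of $Y'\setminus\{w\}$ for the parents $(w,Y')$ of its two chosen grandchildren. These sets have at most $3\kappa$ sites. They are disjoint for different nodes, because components and cut vertices form a tree.

Delete each site independently with probability $b\le1/(12\kappa)$. Call a node intact if none of its attached sites is deleted. Let $f_i$ be the probability that no descending line of $i$ intact nodes starts at the root. Then $f_0=0$ and $f_{i+1}\le3\kappa b+f_i^2$, so $f_i\le6\kappa b$ for all $i$.

Fix an edge $e$. From each endpoint grow such a tree, starting in a component that does not contain $e$. The sites attached to the two trees are disjoint and exclude both endpoints. Therefore $e$ meets an infinite retained cluster with probability at least

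$$\Theta=1-(b+6\kappa b)^2.$$

Choose $b$ so small that $\Theta>\rho$, where $\rho=1-b/2$. Now restore each deleted site independently with probability $1/2$, which produces percolation with density $\rho$.

Let $G'$ be any finite connected subgraph. An infinite cluster meets infinitely many disjoint copies of $G'$, and almost surely one of them is complete after the restoration. So at density $\rho$, the cluster of $e$ contains a copy of $G'$ with probability at least $\Theta$. Apply Lemma 5 in balls of increasing radius around $e$. This gives $\Gamma\ge(\Theta/\rho)\gamma(G',F)$ for every $G'$ and $F$. Hence $\Gamma\ge(\Theta/\rho)\Gamma$, which contradicts $1\le\Gamma<\infty$. ∎

## V. DISCUSSION

The two constructions exploit different features of a network. Nearly periodic clocks preserve an unlucky order of events around a cycle for a long time, and the rest of the network must wait for that cycle. Intermittent clocks concentrate the work of each site into active periods, and a branching network lets a path stay among active sites. A closed chain has only one cycle and does not branch. Theorem 1 shows that no other mechanism can destroy its scalability.

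Theorem 1 also covers the update rules of Ref. [7] with several sites per PE, for the lower limit of the time-averaged utilization. Under those rules a local minimum always updates, and other PEs sometimes do. Give each PE the same sequence of increments as in Eq. (1). Its virtual time then never falls behind that of Eq. (1). Indeed, by induction, whenever the two times agree at a local minimum of Eq. (1), the PE is a local minimum of the other system too.

Our results have some limitations. The constant $10^{-10}$ establishes uniformity but has no practical value, and for Poisson clocks the bound of Ref. [5] is far better. We have not determined the best constant, and we do not claim that Eq. (12) is sharp. A factor $\ln\ln L$ separates Eqs. (13) and (14). Finally, the distribution in Theorem 4 depends on how small the utilization is to be made. The theorem does not say that any fixed distribution is unscalable.

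## VI. SUMMARY

We studied the long-time utilization of conservative PDES for independent increments with an arbitrary common density of finite mean. For the closed chain,

$$10^{-10}\le\inf_{L\ge3}u_*(C_L)<\frac15 .$$

A linear speed-up that holds uniformly over these distributions, as suggested by the mean-field calculation, therefore exists, but its slope is less than $1/4$. On connected vertex-transitive networks of any fixed higher degree, the worst-case speed-up is sublinear. On periodic lattices of fixed dimension $d\ge2$, it lies between constant multiples of $L/\ln L$ and $L\ln\ln L/\ln L$.

## APPENDIX A: DERIVATION OF THE RANGE BOUND

We prove Lemma 4. Write $T=T_j$, $T_{j+1}=QT$, and $\varepsilon=\varepsilon_j$. Windows of levels $j$ and $j+1$ are called *short* and *long*. The first $n$ long windows consist of $M=nQ$ short ones.

Let $r$ be the smallest even integer with $r\ge6144\,\varepsilon^{-2}\ln R$, and put $\delta=R^{-6}$. Then

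$$(1-\varepsilon^2/256)^{r/2}\le\delta^2,\qquad12r\le3\times10^5\cdot4^j\ln R.\tag{A1}$$

It suffices to show that $12r$ is a range bound at level $j$, so we may assume $L>12r$. Divide the ring into disjoint *segments* of $r$ consecutive sites, leaving fewer than $r$ sites over.

### 1. Alternating directions

Let $B=\{b+1,\dots,b+r\}$ be a segment. A short window is *$+$open* for $B$ if it contains events of $b+1,\dots,b+r$ in this order. It is *$-$open* if it contains such events in the reverse order. For a sign $d$, a long window is *$d$-rich* for $B$ if at least a fraction $\delta$ of its short windows are $d$-open. An *alternating sequence* for $B$ is a sequence of long windows $i_1<\dots<i_a$, with $i_{l+1}-i_l\ge5$, that are rich with alternating signs.

Fix the indices and the signs, and choose one short window in each of these long windows. To test whether a chosen window is $+$open, reveal the sequence of site $b+1$ up to its first event after the start of the window. Then reveal the sequence of $b+2$ up to its first event after that one, and so on. The test for $-$open uses the reverse order.

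After a successful test, the last revealed events of the $r$ sites lie in one short window, in the tested order. The unrevealed increments are independent, with distribution $F$. The next test can succeed only if the order is reversed in each of $r/2$ disjoint pairs of neighboring sites. The next chosen window begins at least $4T_{j+1}>\theta_{j+1}$ after the present one ends. By Eq. (8), Lemma 3, and Eq. (A1), the conditional probability of success is at most $\delta^2$.

All $a$ tests thus succeed with probability at most $\delta^{2(a-1)}$. Averaging over the chosen short windows gives the same bound for the expected product of the $a$ open fractions. By Markov's inequality, the given long windows are all rich with the given signs with probability at most $\delta^{a-2}$.

Now fix a trace $(I_1,\dots,I_n)$ at level $j+1$, of size at most $Rn$. Say that the long window $i$ is *visited* for $B$ if $B\subseteq I_i$. Let $v(B)$ be the number of visited windows, so that $\sum_Bv(B)\le Rn$. Let $a(B)$ be the greatest length of an alternating sequence of visited windows.

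If $\sum_Ba(B)\ge n$, we can select exactly $n$ visited pairs $(B,i)$ that form an alternating sequence for each $B$. There are at most $(eR)^n$ selections and at most $2^L$ choices of first signs. Different segments are independent. By Eq. (9), the probability that this happens for some trace is at most

$$L(eR^3)^n(eR)^n(2\delta^{-2})^L\delta^n=L(2\delta^{-2})^L(e/R)^{2n}.$$

This is summable because $R\ge3$. Since $R$ is a range bound at level $j+1$, almost surely for all large $n$ every path satisfies

$$\sum_Bv(B)\le Rn,\qquad\sum_Ba(B)\le n.\tag{A2}$$

### 2. Circuits of the ring

Let $h=\lceil\varepsilon L/4\rceil$. A short window is *fast* for $B$ if, within time $hT$ of its start, there are events of the $L$ sites $b+1,b+2,\dots,b+L$ in this order. It is also fast if the same holds for the $L$ sites $b+r,b+r-1,\dots$ in the opposite direction.

For one direction, choose each event as early as possible. The sites are distinct and their sequences are stationary, so the $L$ waiting times are independent. Each exceeds $T$ with probability $1-m(T)/\mu\ge\varepsilon$. If their sum is at most $hT$, then at most $h$ of them exceed $T$. By Markov's inequality, this has probability at most

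$$2^h(1-\varepsilon/2)^L\le e^{1-\varepsilon L/4}\le\frac4{\varepsilon L}.$$

Taking both directions and applying the ergodic theorem, we find that almost surely, for all large $M$ and every $B$,

$$\#\{\text{fast windows for }B\text{ among the first }M\}\le\frac{9M}{\varepsilon L}.\tag{A3}$$

### 3. Counting passages

The rest of the argument is deterministic. Take any path and discard its events after time $MT$. We may assume that some events remain, since otherwise its trace at level $j$ has size $M$.

A *$+$passage* of $B$ is a stretch of consecutive events of the path at sites of $B$, immediately preceded by an event at $b$ and immediately followed by an event at $b+r+1$. A *$-$passage* is defined with these two sites exchanged. A passage is *quick* if its events lie in one short window, and *slow* otherwise. A quick $d$-passage makes its short window $d$-open and its long window visited.

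Let $\sigma(B)$ be the number of slow passages of $B$. Different passages are disjoint stretches of the path, and each slow one crosses a boundary between short windows. Hence

$$\sum_B\sigma(B)\le M.\tag{A4}$$

Let $p(B)$ be the number of short windows that contain a quick passage of $B$. Suppose the arc of a short window has $i$ sites. When the motion is lifted from the ring to the integers, the path traverses an interval of at least $i$ sites during that window. Take $i$ consecutive sites of this interval, and remove the two end sites, two partial segments, and the leftover sites. At least $i/r-3$ different segments remain, and each has a quick passage in the window. The trace at level $j$ therefore has size at most

$$r\Big(3M+\sum_Bp(B)\Big).\tag{A5}$$

To bound $p(B)$, construct an alternating sequence greedily. Let $i_1$ be the first visited window that is rich, and choose a sign for which it is rich. Let $i_{l+1}$ be the first visited window with index at least $i_l+5$ that is rich with the sign opposite to that of $i_l$. The sequence has at most $a(B)$ terms.

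Set aside the long windows $i_l,\dots,i_l+4$ for each $l$. They contain at most $5Qa(B)$ short windows. The remaining long windows form at most $a(B)+1$ runs. By construction, each run has a sign $d$ for which none of its visited windows is $d$-rich. Call a short window of the run *exceptional* if it contains a quick $d$-passage of $B$. All runs together contain at most $\delta Qv(B)$ exceptional windows.

In each run, list the short windows that contain a quick passage of $B$, and select one such passage in each. Consider two successive windows $w<w'$ of a list. There are three cases.

1. One of the two windows is exceptional. There are at most $2\delta Qv(B)$ such pairs.

2. A slow passage of $B$ lies between the two selected passages. There are at most $\sigma(B)$ such pairs.

3. Neither of these holds. Then both selected passages have sign $-d$, and no $d$-passage of $B$ lies between them. The lifted path cannot return through $B$, so it goes around the ring between the start of $w$ and the end of $w'$. Either $w'-w\ge h$, or $w$ is fast. By Eq. (A3), there are at most $M/h+9M/(\varepsilon L)\le13M/(\varepsilon L)$ such pairs.

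Adding the first window of each list and the windows set aside, we obtain

$$p(B)\le6Qa(B)+1+2\delta Qv(B)+\sigma(B)+\frac{13M}{\varepsilon L}.$$

There are at most $L/r$ segments. By Eqs. (A2) and (A4), for all large $n$,

$$\sum_Bp(B)\le L+M\left(7+2R^{-5}+\frac{13}{\varepsilon r}\right)\le8M.$$

Equation (A5) now bounds the size of the trace by $11rM$. If the number of short windows is not a multiple of $Q$, we round it up, which adds only a constant. Hence $12r$ is a range bound at level $j$. ∎

## APPENDIX B: THE SEQUENCE $V_K$

By Eq. (11) the sequence is increasing, and

$$V_3,\dots,V_{10}=\frac52,\ 3,\ \frac{13}4,\ \frac72,\ \frac{11}3,\ \frac{23}6,\ \frac{63}{16},\ \frac{97}{24}.$$

The first comparison in Theorem 2 is equivalent to $V_{L-1}>4(L-1)/(L+1)$. For $4\le L\le10$ it follows from this list. For $L\ge11$ it follows from $V_{10}>4$.

For the second comparison, put $d_K=V_{K+1}-V_K$. Equation (11) gives $d_{2i+1}=d_{2i}$ for $i\ge1$, and

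$$d_{10},d_{12},d_{14},d_{16},d_{18}=\frac{19}{240},\ \frac7{120},\ \frac{13}{280},\ \frac{121}{3360},\ \frac{457}{15120}.$$

Hence $V_{20}>4.54$, and

$$d_K\ge\frac{10}{(K+1)(K+2)}\tag{B1}$$

for $10\le K\le19$. Equation (B1) extends to all $K\ge20$ by induction, since

$$d_K=\frac1K\sum_{i=\lfloor K/2\rfloor}^{K-1}d_i\ge\frac{10}K\left(\frac2{K+2}-\frac1{K+1}\right)=\frac{10}{(K+1)(K+2)}.$$

Summing over $K\ge20$ gives $\lim_KV_K>4.54+10/21>5$. Thus $(L-1)/V_{L-1}<L/5$ for all large $L$.
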